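# The accuracy limit of closed formulas for the average entropy of Gaussian mixtures with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a closed formula can approximate the average differential entropy of an equal-weight mixture of $q$ Gaussians in $\mathbb R^n$. The components have covariance $\sigma^2\mathbf 1$ and independent $N(0,s^2\mathbf 1)$ means. The dimension $n$ and the ratio $\mu=s^2/\sigma^2$ are fixed, and $q\to\infty$. Put $\beta=\sqrt{1+1/\mu}$ for odd $n$ and $\beta=\frac12(\sqrt{9+8/\mu}-1)$ for even $n$. For every $N$ we construct a finite sum of powers of $q$ and $\ln q$ with error $O(q^{-\beta}(\ln q)^{-N})$. Conversely, every finite expression built from $q$, real constants, arithmetic, $\exp$ and $\ln$ has error at least $q^{-\beta}(\ln q)^{-N}$ for some $N$ and all large $q$. We also show that the expansion in integer powers of $1/q$ breaks down at order $\sqrt{1+1/\mu}$ in every dimension, and we compute the term responsible.

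## 1 Introduction

### 1.1 Gaussian Mixtures with Random Means

An equal-weight spherical Gaussian mixture on $\mathbb R^n$ has the density
$$f(\mathbf x\,|\,\hat{\mathbf w})=\frac1q\sum_{j=1}^q g_{\mathbf w_j,\sigma^2}(\mathbf x),$$
where $g_{\mathbf w,\sigma^2}$ is the density of $N(\mathbf w,\sigma^2\mathbf 1)$. We draw the means $\mathbf W_1,\dots,\mathbf W_q$ independently from $N(0,s^2\mathbf 1)$ and write $h_q=h(\mathbf X|\hat{\mathbf W})$ for the expected differential entropy. With $\mu=s^2/\sigma^2$ and $h_\sigma=\ln(\sigma\sqrt{2\pi e})$, define $\Delta_q$ by
$$h_q=nh_\sigma+\frac n2\ln(1+\mu)-\Delta_q. \tag{1}$$

The entropy $h_q$ occurs in the analysis of spread-spectrum watermarks [1]. The deficit $\Delta_q$ is the expected loss of mutual information when a Gaussian input is replaced by a random codebook of size $q$. Up to sign, it is also the bias of the plug-in entropy estimator under Gaussian smoothing [6].

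### 1.2 Related Work

Joudeh and Škorić [1] sought a closed formula for $h_q$ with a known order of error. They expanded $h_q$ to second order in $\mu$ at fixed $q$, and proposed a determinant-based recipe for higher orders. At fixed $\mu$, the error of their second-order formula does not vanish as $q$ grows. Bounds and approximations for mixtures with given means can be found in [2–5].

The results known to us for large $q$ concern the leading order. The $\chi^2$ identity of Goldfeld, Greenewald, Niles-Weed and Polyanskiy [6] gives $\Delta_q=O(1/q)$. Block, Jia, Polyanskiy and Rakhlin [7] obtain this rate up to logarithms for all subgaussian laws of the means. Sreekumar, Goldfeld and Kato [8] prove limit laws for such divergences. Higher integer-order corrections follow formally from the classical delta method; see [9] for discrete entropy. That method needs moments of the likelihood ratio, and here only finitely many of them exist.

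Our tools come from several places. Integral representations of the logarithm [10] and Mellin asymptotics [11] are standard. Derrida and Mottishaw [12] used contour integrals over complex block sizes for finite-size corrections in the random energy model, and our integrals are of a similar type. The idea of excluding closed formulas through a divergent asymptotic series is due to van den Dries, Macintyre and Marker [13]. We use their theorem in the last step.

### 1.3 Contributions

We fix $n\ge1$ and $\mu>0$, and find the best order in $q$ that a closed formula for $h_q$ can reach. It is
$$\beta=\begin{cases}\sqrt{1+1/\mu}, & n\text{ odd},\\[2pt] \frac12\big(\sqrt{9+8/\mu}-1\big), & n\text{ even}.\end{cases} \tag{2}$$
Theorem 4.4 constructs formulas whose error is smaller than $q^{-\beta}$ by any prescribed power of $\ln q$. It also proves that no single formula gains every power of $\ln q$. The lower bound covers all finite exp-log expressions in $q$, with constants that may depend arbitrarily on $n$, $s$ and $\sigma$.

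Two further results lead to this theorem. Theorem 2.5 approximates $h_q$ to any order below $1+1/\mu$ by finitely many explicit contour integrals. Theorem 3.2 shows that the series in $1/q$ is valid through $q^{-k}$ exactly when $(k^2-1)\mu<1$, and gives the first anomalous term with its constant.

## 2 Deriving the Large-$q$ Expansion

### 2.1 Notation

Throughout, $q\to\infty$ with all other parameters fixed, and implied constants may depend on those parameters. We write
$$m=n/2,\qquad \theta=1+1/\mu,\qquad \gamma=\sqrt\theta,\qquad L=\ln q .$$
In $\int_{(c)}$, each integration variable runs upward along the line with real part $c$. In an integral over $z_1,\dots,z_p$ we put $S=z_1+\dots+z_p$. Complex powers are principal. A *power-log sum* is a finite real linear combination of functions $q^{u}(\ln q)^{v}$ with $u,v\in\mathbb R$.

A partition $\lambda$ is a finite, possibly empty, multiset of positive integers. It has $r=r(\lambda)$ parts, with sum $|\lambda|$. The product of the factorials of its multiplicities is $\operatorname{aut}\lambda$.

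### 2.2 Starting Point

Let $g=g_{0,\sigma^2+s^2}$, and let $\mathbf Y\sim g$ be independent of the means. Put
$$\ell_j=\frac{g_{\mathbf W_j,\sigma^2}(\mathbf Y)}{g(\mathbf Y)},\qquad \bar\ell=\frac1q\sum_{j=1}^q\ell_j,\qquad \xi=\frac{|\mathbf Y|^2}{2(\sigma^2+s^2)} .$$
Given $\mathbf Y$, the $\ell_j$ are i.i.d. with mean $1$. The average of the mixture density is $g$, so
$$\Delta_q=\mathbb E[\bar\ell\ln\bar\ell]. \tag{3}$$
The variable $\xi$ has a gamma law, with $\mathbb E e^{u\xi}=(1-u)^{-m}$ for $\operatorname{Re}u<1$. Define
$$b(z)=(1+\mu)^{mz}\Big(1+\frac z\theta\Big)^{-m},\qquad \psi(z)=\frac{z(z+1)}{z+\theta}=z+1-\theta+\frac{\theta(\theta-1)}{z+\theta}. \tag{4}$$

**Lemma 2.1.** *For $\operatorname{Re}z\ge0$ we have $\mathbb E[\ell_1^{1+z}\,|\,\mathbf Y]=b(z)e^{\xi\psi(z)}$. On $[0,\infty)$ the function $\psi$ is increasing and strictly convex, with $\psi(0)=0$, $\psi'(0)=1/\theta$ and $\psi(\gamma)=1$. For $x\ge0$ and real $y$,*
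$$\operatorname{Re}\psi(x+iy)=\psi(x)-\frac{\theta(\theta-1)}{x+\theta}\cdot\frac{y^2}{(x+\theta)^2+y^2}. \tag{5}$$

*Proof.* See Appendix A. ∎

The argument has four steps.

- We write (3) as a sum of Mellin integrals with a small remainder.
- We move their contours to the right and sort the resulting terms by size.
- We find the first term with a branch point. It is a single integral for odd $n$ and a double integral for even $n$.
- We show that this term has a divergent expansion in $1/\ln q$, which no closed formula can have.

### 2.3 Binomial Expansion and Mellin Transform

Put
$$a(z)=\Gamma(-1-z)\,b(z),\qquad \alpha_k=\frac{(-1)^{k+1}b(k)}{(k+1)!},\qquad B_p(S)=\frac{\Gamma(q)\,\Gamma(p-1+S)}{\Gamma(q+S)} .$$
In $\operatorname{Re}z>0$, the only singularities of $a$ are simple poles at the integers $k$, with residues $-\alpha_k$. The function $a$ decays exponentially as $|\operatorname{Im}z|\to\infty$, uniformly on strips of bounded width.

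**Lemma 2.2.** *For $q\ge p\ge1$ and $\operatorname{Re}S>0$ we have $|B_p(S)|\le B_p(\operatorname{Re}S)$. Moreover,*
$$B_p(S)=\Gamma(p-1+S)\,q^{-S}+O(q^{-\operatorname{Re}S-1}),$$
*uniformly in $\operatorname{Im}S$ and for $\operatorname{Re}S$ in compact subsets of $(0,\infty)$.*

*Proof.* See Appendix B. ∎

Let $T_0=\Gamma'(q)/\Gamma(q)-\ln q$. For $p\ge1$, choose $c\in(0,1)$ with $p\psi(c)<1$ and set
$$T_p=\frac1{p!}\int_{(c)}\frac{B_p(S)}{\big(1-\sum_j\psi(z_j)\big)^m}\prod_{j=1}^p\frac{a(z_j)\,dz_j}{2\pi i}. \tag{6}$$
By (5), the integral converges absolutely and does not depend on the choice of $c$.

**Lemma 2.3.** *Let $0<\kappa<\theta$. For every sufficiently large fixed $P$,*
$$\Delta_q=\sum_{p=0}^{P-1}T_p+O(q^{-\kappa}).$$

*Proof.* See Appendix C. ∎

### 2.4 Shifting the Contours

When the contours in (6) move to the right, some variables are left behind at poles of $a$. We record these poles in a partition $\lambda$, and write $\psi_\lambda=\sum_{k\in\lambda}\psi(k)$ and $\alpha_\lambda=\prod_{k\in\lambda}\alpha_k$.

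A *pattern* is a pair $(\lambda,p)$ with $p\ge0$, $r+p\ge1$ and $\psi_\lambda<1$. For $p\ge1$, let $\zeta_{\lambda,p}$ be the positive root of $\psi_\lambda+p\psi(\zeta)=1$. For non-integer $c\in(0,\zeta_{\lambda,p})$, define
$$J_{\lambda,p}(c)=\frac{\alpha_\lambda}{p!\operatorname{aut}\lambda}\int_{(c)}\frac{B_{r+p}(|\lambda|+S)}{\big(1-\psi_\lambda-\sum_j\psi(z_j)\big)^m}\prod_{j=1}^p\frac{a(z_j)\,dz_j}{2\pi i}. \tag{7}$$
We write $J_{\lambda,p}$ for its value when $\lceil\zeta_{\lambda,p}\rceil-1<c<\zeta_{\lambda,p}$. For $p=0$ there is no integral, and
$$J_{\lambda,0}=\frac{\alpha_\lambda}{\operatorname{aut}\lambda}\cdot\frac{(|\lambda|+r-2)!}{q(q+1)\cdots(q+|\lambda|-1)}\,(1-\psi_\lambda)^{-m}. \tag{8}$$

A pattern is *admissible* if $p=0$ or if all parts of $\lambda$ are smaller than $\zeta_{\lambda,p}$. Its *exponent* is $\kappa_{\lambda,p}=|\lambda|+p\zeta_{\lambda,p}$, with $\kappa_{\lambda,0}=|\lambda|$. Solving a quadratic equation gives
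$$\kappa_p:=\kappa_{\emptyset,p}=\tfrac12\Big(\sqrt{(p-1)^2+4p\theta}-(p-1)\Big).$$
Thus the number $\beta$ in (2) is $\kappa_1=\gamma$ for odd $n$, and $\kappa_2$ for even $n$.

**Lemma 2.4.** *The sequence $\kappa_p$ increases strictly to $\theta$. An admissible pattern with $p\ge1$ and $\lambda\ne\emptyset$ has $\kappa_{\lambda,p}>\kappa_p$. For each $\kappa<\theta$, only finitely many admissible patterns have exponent at most $\kappa$.*

*Proof.* The function $\omega(z)=z/\psi(z)=(z+\theta)/(z+1)$ decreases strictly from $\omega(0)=\theta$. For an admissible pattern with $p\geq1$, put $\zeta=\zeta_{\lambda,p}$. Then
$$\kappa_{\lambda,p}=\sum_{k\in\lambda}\psi(k)\omega(k)+p\psi(\zeta)\omega(\zeta)\ge\omega(\zeta),$$
with equality for $\lambda=\emptyset$. Now $\zeta_{\emptyset,p}$ decreases strictly to $0$, and $\zeta_{\lambda,p}<\zeta_{\emptyset,p}$ for $\lambda\ne\emptyset$. This proves the first two claims. The third follows because $\psi_\lambda<1$ forces $|\lambda|<\theta$. ∎

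**Theorem 2.5.** *For every $\kappa\in(0,\theta)$ there is $\delta>0$ such that*
$$\Delta_q=T_0+\sum_{\substack{(\lambda,p)\ \mathrm{admissible}\\ \kappa_{\lambda,p}\le\kappa}}J_{\lambda,p}+O(q^{-\kappa-\delta}).$$

*Proof.* See Appendix D. ∎

The next proposition gives the exact size of the terms when $\zeta_{\lambda,p}$ is not an integer.

**Proposition 2.6.** *Let $(\lambda,p)$ be a pattern with $p\ge1$, and suppose that $\zeta=\zeta_{\lambda,p}$ is not an integer. With $\psi'$ and $\psi''$ evaluated at $\zeta$,*
$$J_{\lambda,p}\sim\frac{\alpha_\lambda\,a(\zeta)^p\,\Gamma(r+p-1+\kappa_{\lambda,p})}{p!\,(\operatorname{aut}\lambda)\,\Gamma(m)\sqrt p\;\psi'\,(2\pi\psi'')^{(p-1)/2}}\Big(\frac L{\psi'}\Big)^{m-(p+1)/2}q^{-\kappa_{\lambda,p}} .$$

*Proof.* See Appendix E. ∎

The constant is nonzero, and the proposition applies to $(\emptyset,p)$ for all large $p$. Hence infinitely many of the terms are of larger order than $q^{-\theta}$.

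## 3 Breakdown of the Series in $1/q$

We use the following form of Watson's lemma for loop integrals.

**Lemma 3.1.** *Let $F$ be analytic on the strip $|\operatorname{Re}S-\kappa|\le\eta$ with the segment $[\kappa,\kappa+\eta]$ removed, and let it decay exponentially there as $|\operatorname{Im}S|\to\infty$. Suppose that near $\kappa$*
$$F(S)=F_0(S)+(\kappa-S)^{-\nu}f(S),\qquad f(S)=\sum_{j\ge0}f_j(\kappa-S)^j,$$
*where $\nu$ is real and $F_0,f$ are analytic at $\kappa$. Then, for every $N$,*
$$\int_{(\kappa-\eta)}F(S)q^{-S}\frac{dS}{2\pi i}=q^{-\kappa}L^{\nu-1}\Big(\sum_{j<N}\frac{f_j}{\Gamma(\nu-j)}L^{-j}+O(L^{-N})\Big).$$

*Proof.* See Appendix F. ∎

For $1\le k<\gamma$, let $c_k$ be the coefficient of $q^{-k}$ in the large-$q$ expansion of $T_0+\sum_{1\le|\lambda|\le k}J_{\lambda,0}$. All these terms exist, since convexity gives $\psi_\lambda\le\psi(|\lambda|)<1$. For example, (8) yields
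$$c_1=\frac{(1+\mu)^n-1}2,$$
and, for $\mu<\frac13$,
$$c_2=\frac{(1+\mu)^{2n}}{4(1-4\mu^2)^{n/2}}-\frac{(1+\mu)^{3n/2}}{6(1-3\mu)^{n/2}}-\frac1{12}.$$

**Theorem 3.2.** *Fix $n\ge1$ and $\mu>0$. As $q\to\infty$,*
$$\Delta_q-\sum_{1\le k<\gamma}\frac{c_k}{q^k}\ \sim\ \frac{(1+\mu)^{m\gamma}(\gamma/2)^m}{\gamma(\gamma+1)}\;q^{-\gamma}\times\begin{cases}\dfrac{\pi}{\sin\pi\gamma}\,\dfrac{L^{m-1}}{\Gamma(m)}, & \gamma\notin\mathbb N,\\[10pt] (-1)^{\gamma+1}\dfrac{L^m}{\Gamma(m+1)}, & \gamma\in\mathbb N.\end{cases}$$

*Proof.* See Appendix G. ∎

As a check, replace $\Delta_q$ in (1) by $c_1/q+c_2/q^2$ and expand in $\mu$. The result is
$$nh_\sigma+\frac n2\Big(1-\frac1q\Big)\mu-\frac{n(n+q)(q-1)}{4q^2}\mu^2+O(\mu^3).$$
This agrees with the coefficients calculated in the last appendix of [1]. The statement of Theorem 3.1 there carries an extra factor $1/q$ in the $\mu^2$ term.

## 4 The Limit of Closed Formulas

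For even $n$, the exponent $m$ is an integer, and the single integrals can be evaluated by residues.

**Lemma 4.1.** *If $n$ is even, every integral $J_{\lambda,1}(c)$ equals a power-log sum plus $O(q^{-\theta})$.*

*Proof.* See Appendix H. ∎

The first double integral, however, has a branch point.

**Lemma 4.2.** *If $n$ is even, there are $\eta,\delta>0$ and a power-log sum $H_0$ such that*
$$J_{\emptyset,2}=H_0(q)+\int_{(\beta-\eta)}F_2(S)q^{-S}\frac{dS}{2\pi i}+O(q^{-\beta-\delta}).$$
*Here $F_2$ satisfies the hypotheses of Lemma 3.1 with $\kappa=\beta$ and $\nu\in\{m-\frac12,m+\frac12\}$. The corresponding series $f$ has real coefficients and a finite radius of convergence.*

*Proof.* See Appendix I. ∎

**Proposition 4.3.** *For every $n\ge1$ and $\mu>0$ there are a power-log sum $H$ and real numbers $\nu,d_0,d_1,\dots$ such that, for every $N$,*
$$h_q=H(q)+q^{-\beta}L^{\nu-1}\Big(\sum_{j<N}d_jL^{-j}+O(L^{-N})\Big). \tag{9}$$
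*The series $\sum_j d_jx^j$ has radius of convergence zero.*

*Proof.* See Appendix J. ∎

A *closed formula* is a real function on a half-line $(x_0,\infty)$ given by a finite expression built from:

- the variable and real constants;
- the four arithmetic operations and the real functions $\exp$ and $\ln$;
- functions that are real-analytic near a compact box, applied to arguments in that box.

The expression and its constants may depend arbitrarily on $n$, $s$ and $\sigma$. Power-log sums are closed formulas, and so is the approximation of [1].

Every closed formula is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. We use two published facts about this structure.

**(O1)** [14] Every definable subset of $\mathbb R$ is a finite union of points and intervals.

**(O2)** [13, Section 5] If a definable function $\varphi$ has an asymptotic expansion $\varphi(y)\sim\sum_{j\ge0}d_jy^{-j}$ as $y\to+\infty$, then $\sum_j d_jx^j$ has a positive radius of convergence.

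**Theorem 4.4.** *Fix $n\ge1$ and $s,\sigma>0$, and let $\beta$ be given by (2).*

*(a) For every $N$ there is a power-log sum $R$ with*
$$|h_q-R(q)|=O\big(q^{-\beta}(\ln q)^{-N}\big).$$

*(b) For every closed formula $R$, and more generally every function $R$ on a half-line that is definable in $\mathbb R_{\mathrm{an},\exp}$, there is $N$ such that*
$$|h_q-R(q)|\ge q^{-\beta}(\ln q)^{-N}\qquad\text{for all sufficiently large integers }q.$$

*Proof.* Part (a) follows by truncating (9) far enough.

For (b), consider the definable function
$$\varphi(y)=e^{\beta y}y^{1-\nu}\big(R(e^y)-H(e^y)\big).$$
By (O1), for each $K\ge1$ the inequality
$$\Big|\varphi(y)-\sum_{j<K}d_jy^{-j}\Big|\le y^{1/2-K}$$
either holds for all large $y$ or fails for all large $y$. If it held eventually for every $K$, then $\varphi$ would have the divergent asymptotic expansion $\sum d_jy^{-j}$, contrary to (O2).

So it fails eventually for some $K$. Taking $y=L$ and using (9), we get
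$$|h_q-R(q)|\ge q^{-\beta}L^{\nu-1}\big(L^{1/2-K}-O(L^{-K})\big)\ge q^{-\beta}L^{\nu-1-K}$$
for all large $q$. ∎

For example, take $\mu=\frac14$. In dimension $1$, closed formulas stop at order $\sqrt5$. In dimension $2$ they reach $\beta=\frac12(\sqrt{41}-1)\approx2.70$, and
$$\Delta_q=\frac9{32\,q}-\frac{439}{768\,q^2}+\frac{C_1}{q^{\sqrt5}}+\frac{C_2}{q^{8/3}}+\frac{C_3+o(1)}{q^{\beta}\sqrt{\ln q}} .$$
The nonzero constants $C_1,C_2,C_3$ are given by Proposition 2.6 for the patterns $(\emptyset,1)$, $(\{1\},1)$ and $(\emptyset,2)$.

## 5 Discussion

The formula of [1] can be improved considerably when there are many components. For small $\mu$, the attainable order is about $\mu^{-1/2}$ in odd dimensions and $(2/\mu)^{1/2}$ in even dimensions. For every $\mu>0$ it is finite.

The role of parity can be seen in the moment formula
$$\mathbb E\,\ell_1^{1+z}=(1+\mu)^{nz/2}(1-z^2/\theta)^{-n/2},\qquad 0\le z<\gamma.$$
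Its singularity at $z=\gamma$ reflects rare points at which one component carries a substantial share of the mixture density. This singularity is a branch point for odd $n$ and a pole for even $n$. A pole contributes a finite formula, so in even dimensions the obstruction first appears with two such components.

Theorem 4.4(b) does not cover expressions containing integrals or arbitrary special functions. Indeed, Theorem 2.5 passes the order $\beta$ by using contour integrals. Our estimates are not uniform in $n$ or $\mu$. We also leave open the behaviour of $h_q$ at and beyond the order $1+1/\mu$, where the exponents $\kappa_p$ accumulate.

## Appendix A. Proof of Lemma 2.1

By scaling, assume $\sigma=1$. Then $\ell_1=(1+\mu)^m\exp(\xi-|\mathbf Y-\mathbf W_1|^2/2)$. For $u=1+z$, Gaussian integration gives
$$\mathbb E\big[e^{-u|\mathbf Y-\mathbf W_1|^2/2}\,\big|\,\mathbf Y\big]=(1+u\mu)^{-m}\exp\Big(-\frac{u(1+\mu)\xi}{1+u\mu}\Big).$$
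The moment formula follows from
$$1+u\mu=(1+\mu)(1+z/\theta),\qquad u-\frac{u(1+\mu)}{1+u\mu}=\psi(z).$$
The remaining statements follow directly from (4), since $\theta>1$.

## Appendix B. Proof of Lemma 2.2

The beta integral gives
$$B_p(S)=\frac{(q-1)!}{(q-p)!}\int_0^1(1-v)^{q-p}v^{p+S-2}\,dv, \tag{10}$$
which proves the first claim.

For the second, substitute $v=t/q$. The prefactor in (10) is $q^{p-1}(1+O(1/q))$, so it suffices to show that
$$\big|(1-t/q)_+^{q-p}-e^{-t}\big|\le Cq^{-1}e^{-t/4}\qquad(t>0,\ q\ge2p).$$
Both terms on the left are at most $e^{-t/2}$, which settles the range $t>q/2$. For $t\le q/2$ their logarithms differ by at most $(pt+t^2)/q$, and the mean value theorem gives the bound.

## Appendix C. Proof of Lemma 2.3

For $x>0$,
$$x\ln x-x+1=\int_0^\infty\big(e^{-tx}-e^{-t}+t(x-1)e^{-t}\big)\frac{dt}{t^2}.$$
Indeed, both sides have second derivative $1/x$ and a double zero at $x=1$. The integrand is nonnegative. With $\Phi(v)=\mathbb E[e^{-v\ell_1}|\mathbf Y]$, Tonelli's theorem and (3) give
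$$\Delta_q=\mathbb E\int_0^\infty\big(\Phi(t/q)^q-e^{-t}\big)\frac{dt}{t^2}. \tag{11}$$

**The remainder.** Put $\varepsilon(v)=\Phi(v)-1+v$. For $x\geq0$ and $0\le c\le1$ we have $0\le e^{-x}-1+x\le x^{1+c}$. Hence
$$0\le\varepsilon(v)\le v^{1+c}\,b(c)\,e^{\xi\psi(c)} .$$
In particular $\varepsilon(v)\le v$.

Fix $\kappa'\in(\kappa,\theta)$. Since $P\psi(\kappa'/P)\to\kappa'/\theta<1$, for all large $P$ the choice $c=\kappa'/P$ satisfies $c<1$ and $P\psi(c)<1$. Define
$$A(v)=\sum_{p<P}\binom qp(1-v)^{q-p}\varepsilon(v)^p\quad(v\le1),\qquad A(v)=0\quad(v>1).$$
For $v\le1$ we have $(1-v)+\varepsilon=\Phi\le1$, so Taylor's theorem gives $0\le\Phi^q-A\le(q\varepsilon)^P$. Therefore
$$\mathbb E\big[\Phi(t/q)^q-A(t/q)\big]\le Cq^{-\kappa'}t^{P+\kappa'}\qquad(0<t\le q). \tag{12}$$

Let $t_0=q^{(\kappa'-\kappa)/(P+\kappa')}$. By (12), replacing $\Phi^q$ by $A$ on $(0,t_0]$ changes (11) by $O(q^{-\kappa})$.

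For $t>t_0$, monotonicity of $\Phi$ gives $0\le\Phi(t/q)^q-A(t/q)\le\Phi(t_0/q)^q$. By (12) again, for $q\ge 2P$,
$$\mathbb E\,\Phi(t_0/q)^q\le Pq^Pe^{-t_0/2}+Cq^{-\kappa}=O(q^{-\kappa}).$$
Since $\int_{t_0}^\infty t^{-2}dt\le1$, we conclude that
$$\Delta_q=\frac1q\,\mathbb E\int_0^\infty\big(A(v)-e^{-qv}\big)\frac{dv}{v^2}+O(q^{-\kappa}).$$

**The terms.** Combine the term $p=0$ of $A$ with $-e^{-qv}$ and integrate by parts. This gives
$$\int_0^\infty\big(e^{-qv}-(1-v)_+^{q-1}\big)\frac{dv}v=\lim_{u\downarrow0}\Gamma(u)\Big(q^{-u}-\frac{\Gamma(q)}{\Gamma(q+u)}\Big)=T_0 .$$

For $p\ge1$ we use the Mellin formula
$$e^{-x}-1+x=\int_{(c)}\Gamma(-1-z)x^{1+z}\frac{dz}{2\pi i}\qquad(0<c<1).$$
By Lemma 2.1 it yields
$$\varepsilon(v)=\int_{(c)}a(z)v^{1+z}e^{\xi\psi(z)}\frac{dz}{2\pi i}.$$
Insert this in each of the $p$ factors, average over $\xi$, and integrate over $v$ using (10). The result is (6). All interchanges are justified by absolute convergence, since $p\psi(c)<1$ and $p+pc-2>-1$.

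## Appendix D. Proof of Theorem 2.5

We first show that, for each $P\ge1$,
$$T_P=\sum_{\substack{(\lambda,p)\ \mathrm{admissible}\\ r+p=P}}J_{\lambda,p}. \tag{13}$$

Suppose that $p\ge1$, that the integer $k\ge1$ exceeds every part of $\lambda$, and that $k<\zeta_{\lambda,p}$. Move the $p$ contours in (7) across $k$, one at a time. By (5), the denominator stays analytic and bounded away from zero. Each variable either crosses $k$, or is set equal to $k$ and contributes a factor $\alpha_k$. By symmetry,
$$J_{\lambda,p}(k^-)=\sum_{j=0}^pJ_{\lambda\cup k^j,\;p-j}(k^+). \tag{14}$$
Here $k^j$ denotes $j$ parts equal to $k$, and $k^\mp$ lie just to the left and right of $k$. The prefactors match because $\binom pj/p!=1/(j!(p-j)!)$. Each pattern $(\lambda',p')$ on the right satisfies $\psi_{\lambda'}+p'\psi(k)<1$, so it is admissible.

Start from $T_P$ and apply (14) for $k=1,2,\dots$ whenever possible. A term stops before step $k$ if $p=0$ or $\zeta_{\lambda,p}\le k$, and it then equals $J_{\lambda,p}$. The process ends because every $\zeta_{\lambda,p}$ is at most $\gamma$.

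A final pattern determines the choice of $j$ at every step, so it occurs at most once. Conversely, let $(\lambda,p)$ be admissible with $r+p=P$. For $k\le\max\lambda$, let $\lambda'$ consist of the parts smaller than $k$. Then
$$\psi_{\lambda'}+\big(P-r(\lambda')\big)\psi(k)\le\psi_\lambda+p\,\psi(\max\lambda)<1 .$$
So every step needed to produce $\lambda$ is performed. After that, the choice $j=0$ preserves the pattern until it stops. This proves (13).

Taking $c$ close to $\zeta_{\lambda,p}$ in (7), Lemma 2.2 gives
$$J_{\lambda,p}=O(q^{-\kappa_{\lambda,p}+\epsilon})\qquad\text{for every }\epsilon>0 .$$
For $p=0$ the same bound follows from (8).

Now apply Lemma 2.3 with $(\kappa+\theta)/2$ in place of $\kappa$. By Lemma 2.4 we may take $P$ larger than $r+p$ for all admissible patterns with exponent at most $\kappa$. Substitute (13) for each term. The finitely many patterns with exponent greater than $\kappa$ contribute $O(q^{-\kappa-\delta})$ for some $\delta>0$.

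## Appendix E. Proof of Proposition 2.6

In (7), apply Lemma 2.2 with $c$ close to $\zeta$, and use $w^{-m}=\Gamma(m)^{-1}\int_0^\infty x^{m-1}e^{-xw}dx$. Up to $O(q^{-\kappa_{\lambda,p}-1/2})$, this gives
$$J_{\lambda,p}=\frac{\alpha_\lambda\,q^{-\kappa_{\lambda,p}}}{p!\,(\operatorname{aut}\lambda)\,\Gamma(m)}\int_0^\infty x^{m-1}I(x)\,dx,$$
where
$$I(x)=\int_{(c)}\Gamma(r+p-1+|\lambda|+S)\prod_{j=1}^p a(z_j)\,e^{x(\psi(z_j)-\psi(\zeta))-L(z_j-\zeta)}\frac{dz_j}{2\pi i}.$$
Since $\zeta$ is not an integer, $c$ may now be any number near $\zeta$. For such $c$, (5) gives
$$\operatorname{Re}\psi(c+iy)\le\psi(c)-c'\min(y^2,1) \tag{15}$$
with a fixed $c'>0$.

Put $x_0=L/\psi'$ and $x=x_0+u\sqrt{x_0}$. For $c=\zeta-\operatorname{sgn}(u)/\sqrt{x_0}$ and large $q$,
$$x\big(\psi(c)-\psi(\zeta)\big)-L(c-\zeta)\le-\psi'|u|+Cx/x_0\le C-\psi'|u|/2 .$$
Together with (15), this gives
$$|I(x)|\le C(1+x)^{-p/2}e^{-\psi'|u|/2}. \tag{16}$$

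For fixed $u$, take instead $c=\zeta$ and $z_j=\zeta+iy_j/\sqrt{x_0}$. The exponent in the $j$-th factor tends to $iu\psi'y_j-\psi''y_j^2/2$. The tails are controlled by (15), so
$$x_0^{p/2}I(x)\to a(\zeta)^p\,\Gamma(r+p-1+\kappa_{\lambda,p})\,(2\pi\psi'')^{-p/2}\exp\Big(-\frac{p(\psi'u)^2}{2\psi''}\Big).$$
By (16), the range $x<x_0/2$ is negligible, and dominated convergence applies on the rest. The remaining Gaussian integral over $u$ equals $\sqrt{2\pi\psi''/p}\,/\psi'$, which gives the stated formula.

## Appendix F. Proof of Lemma 3.1

We may shrink $\eta$ so that the local representation holds for $|S-\kappa|\le2\eta$, and we may assume $N>\nu$. Deform the line into a loop around the slit and two half-lines on $\operatorname{Re}S=\kappa+\eta$.

The half-lines contribute $O(q^{-\kappa-\eta})$. The function $F_0$ contributes nothing on the loop. By Hankel's formula, the power $(\kappa-S)^{j-\nu}$ contributes
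$$q^{-\kappa}\frac{L^{\nu-j-1}}{\Gamma(\nu-j)}+O(q^{-\kappa-\eta}).$$
The remainder after $N$ terms is $O(|S-\kappa|^{N-\nu})$. Collapsing the loop onto the slit bounds its contribution by $O(q^{-\kappa}L^{\nu-N-1})$.

## Appendix G. Proof of Theorem 3.2

Apply Theorem 2.5 with $\kappa=\gamma$. By Lemma 2.4, the only pattern with $p\ge1$ that occurs is $(\emptyset,1)$. Expanding $T_0$ and the rational functions (8), we obtain
$$\Delta_q=\sum_{1\le k<\gamma}c_kq^{-k}+J_{\emptyset,1}+O(q^{-\lceil\gamma\rceil})+O(q^{-\gamma-\delta}). \tag{17}$$

We have the identities
$$\Gamma(-1-z)\Gamma(z)=\frac{\pi}{z(z+1)\sin\pi z},\qquad \Big(1+\frac z\theta\Big)\big(1-\psi(z)\big)=1-\frac{z^2}\theta .$$
So, for small $\eta>0$, Lemma 2.2 gives
$$J_{\emptyset,1}=\int_{(\gamma-\eta)}F_1(z)q^{-z}\frac{dz}{2\pi i}+O(q^{-\gamma-1/2}),\qquad F_1(z)=\frac{\pi(1+\mu)^{mz}}{z(z+1)\sin\pi z}\Big(1-\frac{z^2}\theta\Big)^{-m}. \tag{18}$$

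The function $F_1$ satisfies the hypotheses of Lemma 3.1 with $\kappa=\gamma$ and $F_0=0$. Near $\gamma$ we have $1-z^2/\theta\sim2(\gamma-z)/\gamma$. If $\gamma\notin\mathbb N$, then $\nu=m$. If $\gamma\in\mathbb N$, then $\pi/\sin\pi z\sim(-1)^{\gamma+1}/(\gamma-z)$ and $\nu=m+1$.

In both cases the leading term of Lemma 3.1 is the stated expression, and it dominates the error terms in (17) and (18).

## Appendix H. Proof of Lemma 4.1

Since $m$ is an integer, the integrand of $J_{\lambda,1}(c)$ is meromorphic in $\operatorname{Re}z>0$. The equation $\psi(z)=1-\psi_\lambda$ is quadratic, with one positive and one negative root. Hence the only poles in this half-plane are the integers and $\zeta_{\lambda,1}$.

We have $|\psi(z)|\to\infty$ as $|\operatorname{Im}z|\to\infty$, so the contour can be moved to a non-integer abscissa greater than $\theta$. By Lemma 2.2, the new integral is $O(q^{-\theta})$.

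Write each of the finitely many residues as an integral over a small circle, and insert Stirling's expansion
$$\frac{\Gamma(q)}{\Gamma(q+S)}=q^{-S}\Big(\sum_{k<K}P_k(S)q^{-k}+O(q^{-K})\Big).$$
Here the $P_k$ are real polynomials, and the expansion is locally uniform in $S$. Each term of the sum gives a power of $q$ times a polynomial in $L$. For large $K$, the remainder contributes $O(q^{-\theta})$.

## Appendix I. Proof of Lemma 4.2

Here $m$ is a positive integer, $\beta(\beta+1)=2\theta$, $1<\beta<\theta$ and $2\psi(\beta/2)=1$.

**Change of variables.** Put $z_1=S/2+t$ and $z_2=S/2-t$. The Jacobian has absolute value $1$. From (4),
$$(z_1+\theta)(z_2+\theta)\big(1-\psi(z_1)-\psi(z_2)\big)=(2\theta-1-S)\big(\tau(S)-t^2\big), \tag{19}$$
where
$$\tau(S)=\frac{(S+2\theta)(S+\beta+1)(\beta-S)}{4(2\theta-1-S)} .$$
Consequently
$$\frac{\Gamma(1+S)\,a(z_1)a(z_2)}{2\big(1-\psi(z_1)-\psi(z_2)\big)^m}=U(S)\,\frac{G(S,t^2)}{(\tau(S)-t^2)^m}, \tag{20}$$
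with
$$U(S)=\frac{\theta^{2m}(1+\mu)^{mS}\,\Gamma(1+S)}{2(2\theta-1-S)^m},\qquad G(S,t^2)=\Gamma\Big(-1-\frac S2-t\Big)\Gamma\Big(-1-\frac S2+t\Big).$$
The last product is even in $t$, so $1/G(S,w)$ is entire in $(S,w)$.

**The residue.** Substituting $w=t^2$ gives
$$-\operatorname*{Res}_{t=\sqrt\tau}\frac{G(S,t^2)}{(\tau-t^2)^m}=\frac{(-1)^{m-1}}{2(m-1)!}\,\partial_w^{m-1}\big[w^{-1/2}G(S,w)\big]_{w=\tau(S)}=:\sqrt{\tau(S)}\;V(S). \tag{21}$$
The function $V$ is a linear combination of $\tau^{j-m}(\partial_w^jG)(S,\tau(S))$ for $0\le j<m$. It is therefore meromorphic on $\Omega=\mathbb C\setminus\{2\theta-1\}$. The following local calculation shows that it is well defined and not identically zero. Note that $\tau$ has a simple zero at $\beta$.

- If $\beta/2\notin\mathbb N$, then $G$ is analytic and nonzero at $(\beta,0)$. The term $j=0$ dominates, and $V$ has a pole of order $m$ at $\beta$. Put $\nu=m-\frac12$.
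- If $\beta/2\in\mathbb N$, then $G=G_0/\big(w-(\beta-S)^2/4\big)$, with $G_0$ analytic and nonzero at $(\beta,0)$. Since $(\beta-S)^2=O(\tau^2)$, the derivative in (21) is asymptotic to $G_0(\beta,0)\,\partial_w^{m-1}w^{-3/2}|_{w=\tau}$. So $V$ has a pole of order $m+1$. Put $\nu=m+\frac12$.

In both cases
$$U(S)V(S)\sqrt{\tau(S)}=(\beta-S)^{-\nu}f(S), \tag{22}$$
where $f$ is analytic and nonzero at $\beta$, with real Taylor coefficients.

Suppose that the Taylor series of $f$ converged everywhere. Squaring (22), the identity theorem would give
$$\tau(S)(\beta-S)^{2\nu}=\Big(\frac{f(S)}{U(S)V(S)}\Big)^2\qquad\text{on }\Omega .$$
The left side is rational. It has a simple zero at $S=-2\theta$, because $\beta+1<2\theta$. The square of a meromorphic function has no simple zero. Hence the radius of convergence is finite.

**The contours.** We choose three small numbers $\eta_2>\eta_1>\eta>0$, in this order.

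First choose $\eta_2$ so that $[\beta/2-2\eta_2,\beta/2+2\eta_2]$ contains no integer except possibly $\beta/2$.

Next choose $\eta_1$ so that the following hold on the square $Q=\{|\operatorname{Re}S-\beta|\le\eta_1,\ |\operatorname{Im}S|\le\eta_1\}$:

- $|\tau|<\eta_2^2$;
- $U$ and $\tau/(\beta-S)$ are analytic and nonzero;
- $V$ has no pole except $\beta$.

Finally, take $\eta$ sufficiently small in terms of $\eta_1$. Start with both contours of $J_{\emptyset,2}$ at $c=\beta/2-3\eta/2$, and move $z_1$ to $\operatorname{Re}z_1=\beta/2+\eta/2$. This is allowed because
$$\psi(\beta/2+\eta/2)+\psi(\beta/2-3\eta/2)=1-\eta\psi'(\beta/2)+O(\eta^2)<1. \tag{23}$$
A pole is crossed only if $\beta/2\in\mathbb N$. It then contributes $\frac12J_{\{\beta/2\},1}(c)$, which is a power-log sum plus $O(q^{-\theta})$ by Lemma 4.1.

The new contours are $\operatorname{Re}S=\beta-\eta$ and $\operatorname{Re}t=\eta$. By Lemma 2.2 and (20), the remaining double integral equals
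$$\int_{(\beta-\eta)}F_2(S)q^{-S}\frac{dS}{2\pi i}+O(q^{-\beta+\eta-1}),\qquad F_2(S)=U(S)\int_{(\eta)}\frac{G(S,t^2)}{(\tau(S)-t^2)^m}\frac{dt}{2\pi i}. \tag{24}$$

**Continuation to the slit strip.** By (23) and (5), formula (24) defines an analytic function near the line $\operatorname{Re}S=\beta-\eta$.

Now let $|\operatorname{Re}S-\beta|\le\eta$ and $|\operatorname{Im}S|\ge\eta_1/2$. The real parts of $z_1$ and $z_2$ stay at distance at least $\eta/2$ from the integers. One of their imaginary parts has modulus at least $\eta_1/4$. For small $\eta$, (5) therefore bounds $\operatorname{Re}(1-\psi(z_1)-\psi(z_2))$ below by a positive constant. The left side of (20) then shows that $F_2$ is analytic in this region and is $O(|\Gamma(1+S)|)$. In particular, it decays exponentially.

It remains to treat $Q$. By (19) and (23), we have $\eta<\sqrt{\tau(\beta-\eta)}<\eta_2$. For $S$ near $\beta-\eta$, move the $t$-contour to $\operatorname{Re}t=\eta_2$. The only pole crossed is $t=\sqrt{\tau(S)}$. By (21) and (22),
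$$F_2(S)=U(S)\int_{(\eta_2)}\frac{G(S,t^2)}{(\tau(S)-t^2)^m}\frac{dt}{2\pi i}+(\beta-S)^{-\nu}f(S).$$
The first term is analytic on all of $Q$, since $|t^2|\ge\eta_2^2>|\tau|$ and no gamma pole meets the contour. The second is analytic on $Q$ slit to the right of $\beta$.

The part of $Q$ already covered by (24) is connected, so the two representations agree there. Together they continue $F_2$ to the slit strip, in the form required by Lemma 3.1.

## Appendix J. Proof of Proposition 4.3

Apply Theorem 2.5 with $\kappa=\beta$. The term $T_0$ and the terms $J_{\lambda,0}$ are power-log sums up to $O(q^{-\theta})$.

Let $n$ be odd. By Lemma 2.4, the only other term is $J_{\emptyset,1}$, given by (18). Here $\nu\in\{m,m+1\}$ lies in $\frac12+\mathbb Z$. The function $f(z)=(\gamma-z)^\nu F_1(z)$ continues meromorphically to $\operatorname{Re}z>0$ and has a pole at $z=1\ne\gamma$. Its Taylor series at $\gamma$ therefore has a finite radius of convergence.

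Let $n$ be even. By Lemma 2.4, the other terms are finitely many $J_{\lambda,1}$ and the term $J_{\emptyset,2}$. Lemmas 4.1 and 4.2 apply to them. Again $\nu\in\frac12+\mathbb Z$, and $f$ has a finite radius of convergence.

In both cases, (1) and Lemma 3.1 give (9) with $d_j=-f_j/\Gamma(\nu-j)$. Since $\nu\in\frac12+\mathbb Z$, the reflection formula gives
$$|d_j|=\pi^{-1}\,\Gamma(j+1-\nu)\,|f_j|\qquad(j>\nu).$$
The finite radius of convergence means that $\limsup_j|f_j|^{1/j}>0$. Hence $\limsup_j|d_j|^{1/j}=\infty$. ∎
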